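# Identification of absolute risks and time-varying causal effects under risk-set sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-set sampling is known to identify the marginal per-protocol hazard ratio when the counterfactual hazards and the control sampling probabilities are constant over time. We remove both assumptions and show that the same records identify much more. Without matching, they identify risk ratios and risk differences at every intermediate time point and, outside one degenerate situation, the counterfactual risk curves themselves. Neither the cohort size nor any sampling fraction need be known. For exact matching on any function of the pre-exposure history, we derive the sharp joint identified set of the counterfactual risks. For finitely valued covariates, we give a necessary and sufficient condition for a matching scheme to identify these risks generically.

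## 1 Introduction

A causal question about a sustained exposure usually concerns risks: what fraction of a population would have the event under each protocol? A case-control study with risk-set sampling is commonly thought unable to answer this by itself. King and Zeng (2002), for example, state that without auxiliary information about the cohort it supports inference on rate ratios only. Methods for absolute risks accordingly use risk-set sizes or inclusion probabilities (Langholz and Borgan, 1997; Samuelsen, 1997), as does the recent g-formula method of Yin et al. (2026). Without such information, and for a point exposure with a single control series, Liu et al. (2026) identify risk ratios and Jun and Lee (2021) bound risk differences.

The closest result to ours is Theorem 6 of Penning de Vries and Groenwold (2022), henceforth PG. It identifies the marginal per-protocol hazard ratio from unmatched data, provided that both counterfactual hazards and the control sampling probability are constant over time. With matching, PG identify conditional hazard ratios that are assumed constant across time and covariate levels (their Theorems 9 and 10).

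In this paper, we drop these constancy assumptions and determine exactly what risk-set sampling reveals about marginal counterfactual risks. Theorem 1 strengthens Theorem 6 of PG in its own design. Theorem 2 gives the sharp identified set under matching on any function of the pre-exposure history. Theorems 3–5 turn this into explicit necessary and sufficient conditions for point identification. Theorem 6 shows that a small change in control eligibility can destroy identification altogether.

We build on three existing ideas. Time-matched odds ratios are classical (Prentice and Breslow, 1978; Greenland and Thomas, 1982). Weighting cases with propensity scores derived from controls goes back to Robins (1999) and is used by PG and Liu et al. Finally, the size of a population can be inferred from the change in its composition after a selective removal. This is the change-in-ratio principle of ecology (Kelker, 1940; Chapman, 1955), and Hsieh, Manski and McFadden (1985) use a related argument when a case-control sample is supplemented with population information. Successive risk sets supply that information internally. The main question is how much of it survives matching.

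## 2 Preliminaries

### 2.1 Identification and identified sets

The identified set of an estimand consists of all values that it takes in models that satisfy the assumptions and reproduce the available data distribution. The estimand is identified if this set is a single point.

### 2.2 Set-up of underlying cohort study

We adopt the fixed cohort of PG, with time points $t_0<\dots<t_K$ and $K\ge2$. Window $k$ is $[t_k,t_{k+1})$, and $Y_k$ indicates that the event has occurred by $t_k$. At the start of each window, event-free individuals have covariates $L_k$ followed by a binary exposure $A_k$. Overbars denote histories. Consistency, sequential conditional exchangeability and positivity are assumed throughout (Appendix A).

### 2.3 Causal contrasts

For an exposure sequence $\bar a$, the counterfactual risk and hazard are
$$F_{\bar a}(k)=\Pr(Y_k(\bar a)=1),\qquad \eta_{\bar a}(k)=\Pr(Y_{k+1}(\bar a)=1\mid Y_k(\bar a)=0).$$
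Subscripts 1 and 0 stand for the protocols "always exposed" and "never exposed". Intention-to-treat effects are the special case in which $A_0$ is carried forward and later covariates are dropped.

### 2.4 Case-control sampling

A design admits a set $\mathcal A$ of exposure sequences that includes the two protocols. The main examples are $\{\bar0,\bar1\}$, which retains adherers only, and $\{0,1\}^K$, which retains everyone.

A case in window $k$ has the event in that window and an admitted exposure history through $t_k$. A control for window $k$ is event-free at $t_k$ and has an admitted exposure history through $t_{k-1}$. Each record contains the window and the history $(\bar L_k,\bar A_k)$. Controls are not followed after selection, and records of the same person are not linked.

## 3 Case-control studies without matching

Table 1 lists the results for unmatched sampling. The unknown probabilities of selection in window $k$ are $\delta_k$ for controls and $\varepsilon_k$ for cases. PG assume $\delta_k=\delta$ and $\varepsilon_k=1$.

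We use their inverse probability weights to form three weighted exposure odds among adherers:

- $o_k$, among the cases of window $k$;
- $s_k$, among the controls of window $k$;
- $r_k$, among all cases before $t_k$.

Let $\psi(x,y)=xy/(x+y)$ if $xy>0$, and $\psi(x,y)=0$ otherwise.

**Table 1.** Identification without matching. The $\delta_k$ and the hazards may vary freely over time.

| Estimand | Additional assumptions | Identification strategy |
|---|---|---|
| Hazard ratio, any window | None | $o_k/s_k$ (Theorem 1) |
| Hazard difference, $k\le K-2$ | None | $\psi(o_k/s_k-1,\,1-s_{k+1}/s_k)$ (Theorem 1) |
| Risk ratio, $1\le k\le K$ | $\varepsilon_k$ constant | $r_k$ (Theorem 1) |
| Risk difference, $1\le k\le K-1$ | $\varepsilon_k$ constant | $\psi(r_k-1,\,1-s_k)$ (Theorem 1) |
| All absolute risks | $\varepsilon_k$ constant; the hazard varies across admitted histories in some window before the last | Compare successive control series (Theorem 3) |

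### 3.1 Hazard ratios

Pooling cases and controls over windows averages the two hazard sequences with different weights. Taking the odds ratio within each window avoids this and also cancels the selection probabilities. Loss to follow-up that is independent of the covariate, exposure and outcome paths is allowed, because it can be absorbed into $\delta_k$ and $\varepsilon_k$.

### 3.2 Risks and risk differences

The odds $r_k$ equal the ratio of the two counterfactual risks, and $s_k$ equals the ratio of the two survival probabilities. If $r_k\neq1$, these determine both risks, and
$$\frac1{F_1(k)-F_0(k)}=\frac1{r_k-1}+\frac1{1-s_k}.$$
For example, $r_k=2$ and $s_k=8/9$ imply risks of 0.2 and 0.1. If $r_k=1$, the risk difference is zero. It is therefore identified in either situation.

Under the assumptions of PG's Theorem 6, a hazard ratio other than one means that the two hazards are separately identified.

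## 4 Case-control studies with matching

Suppose now that controls are matched to cases on a variable $M_k$, which may be any function of $(\bar L_k,\bar A_{k-1})$. Table 2 summarises the results, which are proved in Appendices C and D.

**Table 2.** Identification with exact matching. Marginal risk ratios are identified in every row. "Generically" means for all cohort laws outside a Lebesgue null set, and $d_k$ is the number of levels of $L_k$.

| Matching variable | Absolute risks are identified | Result |
|---|---|---|
| Any | if and only if every admissible solution of equation (3) has $\mathbb Eu_0(M_0)=0$ | Theorem 2 |
| Baseline covariates | if and only if, in almost every stratum, the hazard varies across admitted histories in some window before the last | Theorem 3 |
| Any, finite covariates | if and only if linear system (6) is solvable | Theorem 4 |
| Any, finite covariates | generically, if and only if the baseline strata lie in a self-contained set | Theorem 5 |
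| $\bar L_k$, everyone retained | generically, if and only if $d_k<2^k$ for some $k\ge1$ | Corollary 1 |
| $\bar L_k$, adherers only | generically, if and only if $d_k=1$ for some $k\ge1$ | Corollary 1 |
| $(\bar L_k,\bar A_{k-1})$ | never | Remark to Theorem 2 |

### 4.1 General matching

Matching hides the relative sizes of the strata but preserves the propensity scores. All counterfactual risks are therefore known up to one common factor, the probability $\rho$ of becoming a case.

Everyone at risk with a given admitted history either becomes a case or enters the next risk set. These balance equations, together with the requirement that hazards lie between zero and one, are the only restrictions on $\rho$. They yield an interval, and hence sharp bounds for risks, risk differences and marginal hazard ratios.

### 4.2 Matching on baseline covariates

In the design of PG's Theorem 9, controls are matched on $L_0$ and contribute only their baseline exposure. Suppose that every case has a control and that the common conditional hazard ratio of that theorem differs from one. Theorem 3 then identifies both marginal intention-to-treat risk curves. The conclusion also holds for heterogeneous hazard ratios, provided that almost every stratum has a non-null ratio in some window before the last.

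### 4.3 Matching on time-varying covariates

Under matching on $\bar L_k$, each exposure history supplies a balance equation and each covariate level adds an unknown stratum size. Non-adherers thus become informative, although their inverse probability weights for the two protocols are zero. With binary covariates and $K\ge3$, absolute risks are generically identified if non-adherers are retained, and generically unidentified if they are excluded.

The bounds can be informative even when point identification fails. Take $K=2$, no baseline covariates, binary $L_1$ and no switching. Suppose that 60% of all cases are exposed cases of window 0, 20% are unexposed cases of window 0, and 5% fall in each of the four cells of window 1. Let the exposure prevalence among controls be 0.5 in window 0, and 0.40 and 0.45 in the two strata of window 1.

With $N=1/\rho$ and window-1 stratum sizes $n,n'$ per case, the balance equations are
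$$N/2=0.6+0.40n+0.45n'=0.2+0.60n+0.55n'.$$
Hazards below one require $n>1/8$ and $n'>1/9$. The identified set of $N$ is therefore $(257/90,\,187/40)$. The risk difference at $t_1$ equals $0.8/N$ and ranges from about 0.17 to 0.28.

The timing of eligibility matters. PG's Theorem 10 requires controls to adhere through $t_k$ instead of $t_{k-1}$. In that design, the marginal hazard ratio and risk ratio can be completely undetermined (Theorem 6).

## 5 Discussion

In a fixed cohort, the change in the controls over time carries information about absolute risk. The results above specify when that information suffices and what remains known when it does not. They suggest recording the window of every selection, retaining non-adherers, and deciding control eligibility before current exposure is considered.

We have not studied efficient estimation. Because $\psi$ is 1-Lipschitz in each argument, the plug-in risk difference has error at most $|\hat r_k-r_k|+|\hat s_k-s_k|$, even near the null. The formula for the separate risks has no such stability. For rare events the controls change little, so we expect poor relative precision, and cohort counts should be used when available.

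Several limitations remain. We do not cover dynamic populations, or censoring and competing events that depend on history. The matching results assume complete follow-up. The negative results refer to the unlinked records of Section 2.4, whereas the positive results remain valid when more is recorded.

## References

Chapman, D. G. (1955). Population estimation based on change of composition caused by a selective removal. *Biometrika*, 42, 279–290.

Dulmage, A. L. and N. S. Mendelsohn (1958). Coverings of bipartite graphs. *Canadian Journal of Mathematics*, 10, 517–534.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 241–245.

Greenland, S. and D. C. Thomas (1982). On the need for the rare disease assumption in case-control studies. *American Journal of Epidemiology*, 116, 547–553.

Hernán, M. A. and J. M. Robins (2020). *Causal Inference: What If*. Chapman & Hall/CRC.

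Hsieh, D. A., C. F. Manski and D. McFadden (1985). Estimation of response probabilities from augmented retrospective observations. *Journal of the American Statistical Association*, 80, 651–662.

Jun, S. J. and S. Lee (2021). Causal inference under outcome-based sampling with monotonicity assumptions. arXiv:2004.08318.

Kelker, G. H. (1940). Estimating deer populations by a differential hunting loss in the sexes. *Proceedings of the Utah Academy of Sciences, Arts and Letters*, 17, 65–69.

King, G. and L. Zeng (2002). Estimating risk and rate levels, ratios and differences in case-control studies. *Statistics in Medicine*, 21, 1409–1427.

Langholz, B. and Ø. Borgan (1997). Estimation of absolute risk from nested case-control data. *Biometrics*, 53, 767–774.

Liu, Y., A. Koushik, P. Boileau, et al. (2026). Causal inference via propensity scores for case-control studies. arXiv:2608.20080.

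Penning de Vries, B. B. L. and R. H. H. Groenwold (2022). Identification of causal effects in case-control studies. *BMC Medical Research Methodology*, 22, 7. Theorem numbers follow arXiv:2105.02077.

Prentice, R. L. and N. E. Breslow (1978). Retrospective studies and failure time models. *Biometrika*, 65, 153–158.

Robins, J. M. (1999). Comment on "Choice as an alternative to control in observational studies". *Statistical Science*, 14, 281–293.

Samuelsen, S. O. (1997). A pseudolikelihood approach to analysis of nested case-control studies. *Biometrika*, 84, 379–394.

Yin, X., A. Mitra, Y. Zhou, K. Chen and H. Yu (2026). Scalable counterfactual risk estimation for rare events in longitudinal data. arXiv:2606.01539.

# Supplementary material

## Appendix A: Notation and set-up

Covariates take values in standard Borel spaces. Factual and counterfactual event indicators start at zero and are non-decreasing. Write
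$$G_k=(\bar L_k,\bar A_{k-1}),\quad H_k=(G_k,A_k),\quad R_k=1-Y_k,\quad D_k=R_k-R_{k+1}.$$
The *cohort law* is the law of an individual's path up to the event or $t_K$. A product containing a zero indicator is taken to be zero.

Let $E_k$ indicate that $\bar A_k$ is an initial segment of a member of $\mathcal A$, with $E_{-1}=1$. Then $Z_k=R_kE_{k-1}$ indicates eligibility as a control. A case has $D_kE_k=1$ for some $k$. We denote this window by $J$ and put $\rho=\Pr(\text{case})$.

### Consistency

For $\bar a\in\mathcal A$, $Y_k(\bar a)=Y_k$ whenever $A_j=a_j$ for every $j<k$ with $R_j=1$.

### Conditional exchangeability

For $\bar a\in\mathcal A$ and all $k$,
$$(Y_{k+1}(\bar a),\dots,Y_K(\bar a))\perp\!\!\!\perp A_k\mid \bar L_k,\ \bar A_{k-1}=\bar a_{k-1},\ Y_k(\bar a)=0.$$

### Positivity

We call a cohort law *regular* if, for all $k$ and $\bar a\in\mathcal A$,

- **(P1)** $\Pr(A_k=a_k\mid G_k,R_k=1)>0$ almost surely on $\{R_k=1,\bar A_{k-1}=\bar a_{k-1}\}$;
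- **(P2)** $\lambda_k(H_k):=\Pr(D_k=1\mid H_k,R_k=1)\in(0,1)$ almost surely on $\{R_kE_k=1\}$.

Every regular law is compatible with consistency and exchangeability. Indeed, generate each variable from its conditional law using an independent uniform error, and define counterfactuals by substitution. To prove sharpness, it therefore suffices to construct regular cohort laws.

### Weights

Put $W_{-1}^{\bar a}=1$ and
$$W_k^{\bar a}=R_k\prod_{j=0}^k\frac{I(A_j=a_j)}{\Pr(A_j=a_j\mid G_j,R_j=1)}.$$
The following identities are standard (Hernán and Robins, 2020).

**Lemma 1.** *For $\bar a\in\mathcal A$ and $0\le k\le K-1$,*
$$\mathbb E[W_k^{\bar a}]=1-F_{\bar a}(k),\qquad \mathbb E[D_kW_k^{\bar a}]=F_{\bar a}(k+1)-F_{\bar a}(k).$$

*Proof.* Let $X$ be $I(Y_k(\bar a)=0)$ or $I(Y_k(\bar a)=0,Y_{k+1}(\bar a)=1)$, and let $j\le k$. Consistency gives $XW_{j-1}^{\bar a}=XW_{j-1}^{\bar a}R_j$. On $\{R_j=1,\bar A_{j-1}=\bar a_{j-1}\}$, the weight $W_{j-1}^{\bar a}$ is a function of $G_j$, and $X$ is independent of $A_j$ given $G_j$. Hence, by (P1), $\mathbb E[XW_j^{\bar a}]=\mathbb E[XW_{j-1}^{\bar a}]$. Iteration gives $\mathbb E[XW_k^{\bar a}]=\mathbb EX$. By consistency, $XW_k^{\bar a}$ equals $W_k^{\bar a}$ or $D_kW_k^{\bar a}$, respectively. ∎

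By induction on $k$, (P2) implies $\eta_{\bar a}(k)=\mathbb E[\lambda_kW_k^{\bar a}]/\mathbb E[W_k^{\bar a}]\in(0,1)$.

## Appendix B: Identification results without matching

Let $S_k\le Z_k$ and $C_k\le D_kE_k$ indicate selection as a control and as a case, any other records being discarded. Assume that, for unknown $\delta_k,\varepsilon_k\in(0,1]$,
$$\Pr(S_k=1\mid H_k,Z_k=1)=\delta_k,\qquad \Pr(C_k=1\mid H_k,D_kE_k=1)=\varepsilon_k.\tag{RS}$$
The available data distribution consists of the law of $(J,H_J)$ among selected cases and the law of $H_k$ given $S_k=1$, for each $k$. Define
$$B_{\bar a}(k)=\mathbb E[W_J^{\bar a}I(J<k)\mid\text{selected case}],$$
$$o_k=\frac{\mathbb E[W_k^1\mid C_k=1]}{\mathbb E[W_k^0\mid C_k=1]},\qquad s_k=\frac{\mathbb E[W_k^1\mid S_k=1]}{\mathbb E[W_k^0\mid S_k=1]},\qquad r_k=\frac{B_1(k)}{B_0(k)}.$$

**Theorem 1 (Risk-set sampling for time-varying marginal effects).** *Under (RS), these quantities are identified, and the following hold.*

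*(a) For $0\le k\le K-1$, $\eta_1(k)/\eta_0(k)=o_k/s_k$.*

*(b) For $0\le k\le K-2$, $\eta_1(k)-\eta_0(k)=\psi(o_k/s_k-1,\,1-s_{k+1}/s_k)$.*

*(c) If $\varepsilon_k$ is constant, then $F_1(k)/F_0(k)=r_k$ for $1\le k\le K$, and*
$$F_1(k)-F_0(k)=\psi(r_k-1,\,1-s_k),\qquad 1\le k\le K-1.$$
*If also $r_j\ne1$ for some $1\le j\le K-1$, then for all $\bar a\in\mathcal A$ and $k\le K$,*
$$F_{\bar a}(k)=\frac{1-s_j}{r_j-s_j}\,\frac{B_{\bar a}(k)}{B_0(j)}.$$

*Proof.* By (RS), $H_j$ has the same law given $S_j=1$ as given $Z_j=1$. The propensity scores in the weights are therefore identified, and so are the displayed quantities. A positive weight $W_k^{\bar a}$ implies $R_kE_k=1$. Thus (RS) and Lemma 1 give
$$\mathbb E[S_kW_k^{\bar a}]=\delta_k\{1-F_{\bar a}(k)\},\qquad \mathbb E[C_kW_k^{\bar a}]=\varepsilon_k\{F_{\bar a}(k+1)-F_{\bar a}(k)\}.$$
It follows that
$$s_k=\frac{1-F_1(k)}{1-F_0(k)},\qquad o_k=\frac{F_1(k+1)-F_1(k)}{F_0(k+1)-F_0(k)},$$
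which proves (a).

Next, take $p_0,p_1\in(0,1)$ and $\Delta=p_1-p_0$, and put
$$x=\frac{p_1}{p_0}-1=\frac\Delta{p_0},\qquad y=1-\frac{1-p_1}{1-p_0}=\frac\Delta{1-p_0}.$$
If $\Delta=0$, then $x=y=0$. Otherwise $xy>0$ and $1/x+1/y=1/\Delta$. Hence
$$\Delta=\psi(x,y),\qquad\text{and}\quad p_0=y/(x+y)\ \text{ if }\Delta\ne0.\tag{1}$$
Since $s_{k+1}/s_k=\{1-\eta_1(k)\}/\{1-\eta_0(k)\}$, the choice $p_a=\eta_a(k)$ proves (b).

If $\varepsilon_k$ is constant, then $B_{\bar a}(k)=F_{\bar a}(k)/\rho$. This identity and (1), applied to the risks at $t_k$ and at $t_j$, prove (c). ∎

**Remark to Theorem 1.** Part (a) uses (P2) only to ensure that the ratios are defined. PG's sampling condition S4 implies (RS) with $\mathcal A=\{\bar0,\bar1\}$, $\delta_k=\delta$ and $\varepsilon_k=1$. Part (a) thus identifies the estimand of their Theorem 6 under strictly weaker assumptions.

## Appendix C: Identification results for exact matching

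Let $M_k=m_k(G_k)$ for known measurable maps into standard Borel spaces, and write $m_k(h)$ for the value at history $h$. Define
$$\gamma_k(\cdot)=\Pr(J=k,H_k\in\cdot\mid\text{case}),\qquad q_k(\cdot\mid m)=\Pr(H_k\in\cdot\mid M_k=m,Z_k=1).$$
We consider the following design.

**(MS)** The selected cases are representative of all cases. A case with $(J,H_J)=(k,h)$ is assigned a fixed positive number of control histories, drawn independently from $q_k(\cdot\mid m_k(h))$.

Knowing the available data distribution amounts to knowing each $\gamma_k$, together with $q_k(\cdot\mid m)$ for almost every matching value $m$ among the cases of window $k$. Constant $m_k$ gives the same information as (RS) with constant $\varepsilon_k$.

Introduce the measures
$$\nu_k=\Pr(Z_k=1,H_k\in\cdot),\qquad \mu_k=\rho\gamma_k=E_k\lambda_k\nu_k,$$
where a function in front of a measure acts as a density. Let $\downarrow$ denote marginalisation from $H_{k+1}$ to $H_k$. Since $Z_kE_k=D_kE_k+Z_{k+1}$,
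$$E_k\nu_k=\mu_k+\nu_{k+1}^{\downarrow},\qquad k\le K-2.\tag{2}$$
Regularity gives $\mathbb E[E_k\lambda_k\mid G_k,Z_k=1]>0$ almost surely. Consequently:

**(N)** The $M_k$-marginals of $\mu_k$ and $\nu_k$ have the same null sets.

A *tilt* is a sequence of functions $u=(u_0,\dots,u_{K-1})$ such that each $Z_ku_k(M_k)$ is integrable and, for $k\le K-2$,
$$u_k(M_k)=\mathbb E[Z_{k+1}u_{k+1}(M_{k+1})\mid H_k,R_k=1]\quad\text{a.s. on }\{R_kE_k=1\}.\tag{3}$$
Equivalently, $E_ku_k\nu_k=(u_{k+1}\nu_{k+1})^\downarrow$. When everyone is retained, (3) says that $R_ku_k(M_k)$ is a martingale.

A tilt is *admissible* if $1+u_{K-1}(M_{K-1})>\lambda_{K-1}(H_{K-1})$ almost surely on $\{R_{K-1}E_{K-1}=1\}$. Put
$$\mathcal C=\Big\{\frac1{1+\mathbb Eu_0(M_0)}:\ u\text{ an admissible tilt}\Big\}.$$

**Theorem 2 (Sharp identified set under arbitrary matching).** *Suppose (MS) holds.*

*(a) $B_{\bar a}(k)$ is identified and $F_{\bar a}(k)=\rho B_{\bar a}(k)$. In particular, all marginal risk ratios between admitted sequences are identified.*

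*(b) The set $\mathcal C$ is an interval containing 1. With $F=(F_{\bar a}(k):\bar a\in\mathcal A,\ 1\le k\le K)$, the joint identified set of $(\rho,F)$ is exactly $\{(c\rho,cF):c\in\mathcal C\}$.*

*(c) Any given absolute risk is identified if and only if $\mathcal C=\{1\}$. The risk difference at $t_k$ is identified if and only if $\mathcal C=\{1\}$ or $F_1(k)=F_0(k)$. The same condition is necessary and sufficient for the marginal hazard ratio in window $k$.*

*Proof.* (a) By (N), the law of a window-$k$ control history is $\nu_k$ reweighted by a positive function of $M_k$. As $M_k$ is a function of $G_k$, this preserves both the null sets and the conditional law of $A_k$ given $G_k$. The propensity scores are thus identified $\nu_k$-almost everywhere. For $j\le k$, the $H_j$-marginal of $\mu_k$ is dominated by $\nu_j$, so the weights are identified among the cases. Lemma 1 completes this part.

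(b) First, let $P'$ be a regular law with the same available data distribution, and put $c=\rho'/\rho$. Then $\mu_k'=c\mu_k$. By (N) for both laws, the $M_k$-marginals of $\nu_k'$ and $\nu_k$ have the same null sets, and $q_k'=q_k$ outside such a set. Therefore
$$\nu_k'=c\,w_k(M_k)\,\nu_k$$
for positive, $\nu_k$-integrable functions $w_k$.

Divide (2) for $P'$ by $c$ and subtract (2) for the true law. This shows that $u=w-1$ is a tilt. It is admissible because $\lambda'_{K-1}=\lambda_{K-1}/w_{K-1}<1$ where $E_{K-1}=1$. Since $\nu_0'$ has mass one, $c(1+\mathbb Eu_0)=1$. Hence $c\in\mathcal C$, and (a) gives $F'=cF$.

Conversely, let $u$ be an admissible tilt and put $w=1+u$. On $\{R_kE_k=1\}$, we have $1=\lambda_k+\mathbb E[Z_{k+1}\mid H_k,R_k=1]$. Adding (3) gives
$$w_k(M_k)=\lambda_k(H_k)+\mathbb E[Z_{k+1}w_{k+1}(M_{k+1})\mid H_k,R_k=1].\tag{4}$$
We claim that, almost surely, $w_k>\lambda_k$ on $\{R_kE_k=1\}$ and $w_k>0$ on $\{Z_k=1\}$. The first inequality holds at $K-1$ by admissibility. At any $k$, the first implies the second by (N). The second at $k+1$ implies the first at $k$, by (4) and $\lambda_k<1$. Backward induction proves the claim.

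We may now set $c=1/\mathbb Ew_0>0$, $\nu_k'=cw_k\nu_k$ and $\mu_k'=c\mu_k$. Construct a cohort law $P'$ as follows.

1. Draw $H_0$ from $\nu_0'$.
2. Give an individual with $R_kE_k=1$ the hazard $\lambda_k/w_k\in(0,1)$.
3. If this individual survives and $k\le K-2$, draw $H_{k+1}$ from its conditional law given $H_k$ under $\nu_{k+1}'$.
4. Once $E_k=0$, use the original hazards and transitions.

By (4),
$$(1-\lambda_k/w_k)E_k\nu_k'=E_k\nu_k'-\mu_k'=(\nu_{k+1}')^\downarrow.$$
Forward induction shows that $\nu'_k$ and $\mu'_k$ are indeed the eligibility and case measures of $P'$. Because $w_k$ is a positive function of $G_k$, the propensity scores are unchanged, and $P'$ is regular. It has the same $\gamma_k$ and $q_k$ as the true law, and $\rho'=c\rho$. By (a), $F'=cF$.

The admissible tilts form a convex set containing zero, so $\mathcal C$ is an interval containing 1.

(c) All risks are positive, so the claims for risks and risk differences follow from (b). The hazard ratio corresponding to $c$ is
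$$\frac{F_1(k+1)-F_1(k)}{F_0(k+1)-F_0(k)}\cdot\frac{1-cF_0(k)}{1-cF_1(k)}.$$
Its derivative in $c$ has the sign of $F_1(k)-F_0(k)$, which proves the last claim. ∎

**Remark to Theorem 2.** Every non-negative tilt is admissible. If one has $\mathbb Eu_0>0$, its multiples show that $(0,1]\subseteq\mathcal C$. For $M_k=G_k$, such a tilt always exists: take $u_0=1$ and $u_{k+1}=u_k/(1-\lambda_k(H_k))$. Integrability follows from $\mathbb E[Z_{k+1}u_{k+1}]=\mathbb E[Z_kE_ku_k]\le1$.

**Theorem 3 (No matching or matching on baseline covariates).** *Suppose (MS) holds with $M_k=V$ for all $k$, where $V$ is a possibly constant function of $L_0$. Call $v$ flat if*
$$\operatorname{Var}\{\lambda_k(H_k)\mid V=v,R_kE_k=1\}=0\quad\text{for all }k\le K-2.$$
*The absolute risks are identified if and only if $\Pr(V\text{ is flat})=0$. Otherwise $(0,1]\subseteq\mathcal C$.*

*Proof.* Regularity gives $\Pr(R_kE_k=1\mid V)>0$ almost surely. On this event, (3) reads
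$$u_k(V)=u_{k+1}(V)\{1-\lambda_k(H_k)\}.$$
For almost every non-flat $v$, the last factor is non-degenerate given $V=v$ for some $k$. This forces $u_{k+1}(v)=0$, and then $u_k(v)=\dots=u_0(v)=0$. If flat values have probability zero, it follows that $\mathcal C=\{1\}$.

Otherwise, put $\ell_j(v)=\Pr(D_j=1\mid V=v,R_jE_j=1)$. Then
$$u_k(v)=I(v\text{ is flat})\prod_{j=k}^{K-2}\{1-\ell_j(v)\}$$
defines a bounded non-negative tilt with $\mathbb Eu_0>0$. The remark to Theorem 2 applies. ∎

**Remark to Theorem 3.** The identification is constructive. Fix $v$ and a window $k\le K-2$ in which the variance above is positive. Relative to the law of $H_k$ given $V=v$ and $R_kE_k=1$, cases have density $\lambda_k/\ell_k$ and survivors have density $(1-\lambda_k)/(1-\ell_k)$. These differ, so some bounded $f(H_k)$ has different means $x$ and $z$ among the stratum's window-$k$ cases and window-$(k+1)$ controls. If $y$ is its mean among the window-$k$ controls with $E_k=1$, then (2) gives the change-in-ratio formula
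$$\ell_k(v)=\frac{y-z}{x-z}.$$

The quantities $g_j=\Pr(J=j\mid V=v,\text{case})$ and $e_j=\Pr(E_j=1\mid V=v,Z_j=1)$ are observed. The sizes $n_j=\Pr(Z_j=1\mid V=v)/\Pr(\text{case}\mid V=v)$ then follow from
$$n_k=\frac{g_k}{e_k\ell_k},\qquad n_j=\frac{g_j+n_{j+1}}{e_j}\quad(j<k).$$
Finally, Bayes' rule gives $1/\rho=\mathbb E[n_0(V)\mid\text{case}]$.

## Appendix D: Identification results for finitely valued covariates

Let $L_k$ take $d_k$ values, $1\le d_k<\infty$. Every tilt now has a non-zero admissible multiple, by (P2). By Theorem 2,
$$\rho\text{ is identified}\iff\mathbb Eu_0(M_0)=0\text{ for every tilt }u.\tag{5}$$

**Theorem 4 (Sharp bounds and an identification formula).** *Suppose (MS) holds.*

*(a) For real unknowns $n_k(m)$, write $N_k(h)=n_k(m_k(h))\,q_k(h\mid m_k(h))$, with $N_k(h)=0$ for histories of probability zero. The identified set of $1/\rho$ is the range of $\sum_mn_0(m)$ subject to the linear constraints*
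$$N_k(h)=\gamma_k(h)+\sum_{h'\text{ extending }h}N_{k+1}(h')\quad(k\le K-2),\qquad N_{K-1}(h)>\gamma_{K-1}(h),$$
*imposed at all histories with positive case probability.*

*(b) The probability $\rho$ is identified if and only if there are functions $\varphi_k(H_k)$, $0\le k\le K-2$, that vanish where $E_k=0$ and satisfy*
$$\mathbb E[\varphi_k-\varphi_{k-1}\mid M_k,Z_k=1]=0,\qquad k=0,\dots,K-1,\tag{6}$$
*with $\varphi_{-1}=1$ and $\varphi_{K-1}=0$. System (6) involves only the control distributions. For any solution,*
$$F_{\bar a}(k)=\frac{\mathbb E[W_J^{\bar a}I(J<k)\mid\mathrm{case}]}{\mathbb E[\varphi_J(H_J)\mid\mathrm{case}]}.$$

*Proof.* (a) Substitute $n_k(m)=\{1+u_k(m)\}\Pr(Z_k=1,M_k=m)/\rho$, so that $N_k=(1+u_k)\nu_k/\rho$. By (P2), $\gamma_k(h)>0$ exactly when $E_k\nu_k(h)>0$. In view of (2), the equalities become (3), and the inequalities become admissibility. The objective becomes $(1+\mathbb Eu_0)/\rho$. Now apply Theorem 2(b).

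(b) A linear form vanishes on the solutions of a finite homogeneous system if and only if it is a linear combination of the equations. By (5), identification is therefore equivalent to the existence of $\varphi_k$, vanishing where $E_k=0$, such that
$$\mathbb Eu_0(M_0)=\sum_{k=0}^{K-2}\mathbb E\big[\varphi_k(H_k)\{Z_ku_k(M_k)-Z_{k+1}u_{k+1}(M_{k+1})\}\big]$$
for all functions $u_0,\dots,u_{K-1}$. Comparing the coefficients of $u_k(m)$ shows that this identity is equivalent to (6). Taking every $u_k=1$ gives
$$1=\sum_{k}\mathbb E[\varphi_kD_kE_k]=\rho\,\mathbb E[\varphi_J\mid\text{case}].$$
The formula follows from Theorem 2(a). ∎

The next criterion depends on the design alone. Consider the open simplex of cohort laws that give every possible path positive probability.

A *stratum* is a pair $(k,m)$, where $m$ is a value of $m_k$ at some history with $E_{k-1}=1$. It is a *baseline* stratum if $k=0$. A *continuing history* is a value $h$ of $H_k$ with $k\le K-2$ and $E_k=1$. Let $\mathcal N(h)$ consist of the stratum of $h$ and the strata of its extensions to time $k+1$.

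A set $\mathcal X$ of strata is *self-contained* if its members $x$ can be assigned distinct continuing histories $h(x)$ such that
$$x\in\mathcal N(h(x))\subseteq\mathcal X.$$

**Theorem 5 (Generic identification under arbitrary matching).** *Suppose (MS) holds. If some self-contained set includes all baseline strata, the absolute risks are identified for Lebesgue-almost every cohort law. Otherwise they are unidentified for almost every cohort law.*

*Proof.* We use the link between rank and distinct representatives (Edmonds, 1967), and an alternating-path argument of the kind used by Dulmage and Mendelsohn (1958).

Write (3) as $Qu=0$, with rows indexed by continuing histories and columns by strata. Row $h$ has entry 1 at the stratum of $h$, and entry
$$-\Pr(Z_{k+1}=1,M_{k+1}=m\mid H_k=h,R_k=1)$$
at $(k+1,m)$. Its support is $\mathcal N(h)$. Let $b$ be the row with entries $\Pr(M_0=m)$ at the baseline strata and zeros elsewhere, and let $Q^+$ be $Q$ with $b$ appended. By (5), identification holds exactly when $\operatorname{rank}Q^+=\operatorname{rank}Q$.

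Call a set of non-zero entries, no two in one row or column, an *assignment*. We first show that, for almost every law, the rank of each submatrix of $Q^+$ equals the size of its largest assignment. The rank cannot be larger, by the expansion of a determinant.

For the reverse inequality, note that the rows vary independently over the simplex. The probabilities in a row of $Q$ are arbitrary positive numbers with sum below one, and those in $b$ are arbitrary positive numbers with sum one. After the rows are multiplied by arbitrary positive constants, the non-zero entries therefore fill a non-empty open set. A minor with a full assignment is a non-zero polynomial in these entries, so it does not vanish throughout that set. Row scaling does not affect whether a minor vanishes, so the minor is non-zero for some law. Being a rational function of the path probabilities, it is non-zero almost everywhere. There are finitely many minors, which proves the claim.

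Suppose that $\mathcal X$ is self-contained and includes the baseline strata. The rows $h(x)$ are supported in $\mathcal X$, and on these columns they form a square matrix with a full assignment. This matrix is invertible almost everywhere. Every tilt then vanishes on $\mathcal X$, so $u_0=0$ and identification follows.

Suppose instead that no such set exists. Fix a largest assignment of $Q$, and let $h(x)$ be the row assigned to stratum $x$, if there is one. Start with the baseline strata and repeatedly add $\mathcal N(h(x))$ for each assigned stratum $x$ reached. The resulting set contains an unassigned stratum, since it would otherwise be self-contained.

Take a shortest sequence $x_0,\dots,x_p$ with $x_0$ a baseline stratum, $x_{i+1}\in\mathcal N(h(x_i))$ and $x_p$ unassigned. Its members are distinct. Assign $b$ to $x_0$ and $h(x_i)$ to $x_{i+1}$, and keep all other pairs. This is a larger assignment in $Q^+$. Hence $\operatorname{rank}Q^+>\operatorname{rank}Q$ almost everywhere. ∎

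The proof also shows that the criterion can be decided by comparing two maximum bipartite matchings, in time polynomial in the number of histories.

**Corollary 1 (Matching on the covariate history).** *Let $M_k=\bar L_k$, and let $\alpha_k$ be the number of distinct initial segments $(a_0,\dots,a_{k-1})$ of members of $\mathcal A$. The absolute risks are generically identified if $d_k<\alpha_k$ for some $1\le k\le K-1$, and generically unidentified otherwise. Here $\alpha_k=2^k$ if everyone is retained, and $\alpha_k=2$ if only adherers are.*

*Proof.* The strata form a forest whose roots are the baseline strata. A stratum at time $k-1$ has $d_k$ children and contains $\alpha_k$ continuing histories. For each of these histories, $\mathcal N(h)$ consists of that stratum and its children.

If $d_k<\alpha_k$, let $\mathcal X$ contain all strata at times up to $k$. Each stratum at time $k-1$ contains enough histories to assign one to itself and one to each child. Assign to each earlier stratum one of its own histories. Then $\mathcal X$ is self-contained.

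Now let $d_k\ge\alpha_k$ for all $k\ge1$, and suppose that a self-contained $\mathcal X$ includes the baseline strata. A stratum that contains assigned histories has at least as many children as it contains assigned histories, and all these children lie in $\mathcal X$. Different strata have disjoint sets of children. The number of assigned histories, which is $|\mathcal X|$, is therefore at most the number of non-baseline members of $\mathcal X$. This is a contradiction, and Theorem 5 completes the proof. ∎

The last result concerns PG's design M4. It differs from (MS) with $\mathcal A=\{\bar0,\bar1\}$ and $M_k=\bar L_k$ in that controls must also satisfy $E_k=1$.

**Theorem 6 (Matching among current adherers).** *In that design, let $K=2$, $d_0=1$ and $d_1=2$. For every cohort law with full support, the identified sets of $\eta_1(1)/\eta_0(1)$ and of $F_1(2)/F_0(2)$ both equal $(0,\infty)$.*

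*Proof.* The available data are the positive case probabilities $\gamma_0(a)$ and $\gamma_1(a,l)$, together with
$$q_0(a)=\Pr(A_0=a),\qquad q_1(a\mid l)=\Pr(A_0=a\mid L_1=l,A_1=A_0,R_1=1).$$
Put $\kappa(a,l)=\gamma_1(a,l)/q_1(a\mid l)$. Choose positive numbers $z_0,z_1$ and positive probability mass functions $p_0,p_1$ on $\{0,1\}$. For small $\tau>0$, define a law by
$$\Pr(A_0=a)=q_0(a),\qquad \lambda_0(a)=\tau^2\gamma_0(a)/q_0(a),$$
$$\Pr(L_1=l\mid A_0=a,R_1=1)=p_a(l),$$
$$\Pr(A_1=a\mid A_0=a,L_1=l,R_1=1)=\frac{\tau\,q_1(a\mid l)}{z_l\,q_0(a)\{1-\lambda_0(a)\}\,p_a(l)}.$$
In window 1, give adherers the hazard $\tau z_l\kappa(a,l)$ and non-adherers the hazard $1/2$. All these probabilities lie in $(0,1)$ for small $\tau$, uniformly over compact sets of $(p,z)$.

The probability of being an adherer at risk in cell $(a,l)$ is $\tau q_1(a\mid l)/z_l$. The case cells have probabilities $\tau^2\gamma_0(a)$ and $\tau^2\gamma_1(a,l)$. The law thus reproduces the available data. By Lemma 1,
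$$\eta_a(1)=\tau\sum_lp_a(l)z_l\kappa(a,l),\qquad F_a(2)=\eta_a(1)+O(\tau^2),$$
uniformly over the same compact sets. The hazard ratio does not depend on $\tau$, and the risk ratio converges to it uniformly as $\tau\to0$.

As $p_1(1)$ and $p_0(0)$ tend to one, the hazard ratio tends to $z_1\kappa(1,1)/\{z_0\kappa(0,0)\}$, which can be any positive number. Given a target value, choose two settings of $(p,z)$ whose hazard ratios lie on opposite sides of it, and join them by a line segment. For sufficiently small $\tau$, the laws are valid along the whole segment and the risk ratios at its ends also lie on opposite sides of the target. The intermediate value theorem shows that each of the two estimands attains the target. ∎
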